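\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\COR}{\mathrm{COR}}

\begin{document}
\title{The Limits of Dynamic Programming for the Nucleolus and the Bargaining Set of Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Dynamic Programming for Games on Graphs}
\institute{}
\maketitle

\begin{abstract}
K\"onemann and Toth showed that the nucleolus can be computed in time polynomial in the size of an integral dynamic program for the minimum excess coalition problem. We prove an approximate converse that holds graph by graph. Consider the games in which every vertex of a graph $G$ hosts two players and coalition values are sums of terms on the vertices and edges. If $G$ has treewidth $w$, dynamic programming finds the nucleolus in time $2^{O(w)}$ times a polynomial. Under a non-uniform, almost-everywhere form of the Exponential Time Hypothesis, we show that on \emph{every} graph $G$ the nucleolus needs circuits of size $2^{\Omega(w/\mathrm{polylog}\,w)}$. So, under this hypothesis, any circuit of size $T$ for the nucleolus on $G$ implies a dynamic program of size $T^{\mathrm{poly}(\log\log T)}$. The same holds for the prenucleolus, and a corresponding bound for extended formulations holds unconditionally.

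We also show that, unless $\mathrm{P}=\mathrm{NP}$, the framework does not extend to the bargaining set. Membership is coNP-complete for graph games on trees, and strongly coNP-complete for marginal contribution nets of bounded treewidth. This answers a question of Greco, Malizia, Palopoli and Scarcello.
\keywords{Algorithmic Game Theory \and Nucleolus \and Bargaining Set \and Dynamic Programming \and Treewidth}
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

A \emph{cooperative game} $(N,\nu)$ consists of a finite set $N$ of players and a value $\nu(S)$ for each coalition $S\subseteq N$, with $\nu(\emptyset)=0$. The basic problem is to divide $\nu(N)$ in a way that the coalitions will accept. The nucleolus is the standard single-valued answer. K\"onemann and Toth~\cite{KT} gave a general method for computing it: if a coalition of minimum excess can be found by an integral dynamic program, then the nucleolus can be found in time polynomial in the size of that program. Their main application is to games on graphs of bounded treewidth.

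This paper asks how far the method is from the best possible. Are there interaction structures on which some other method computes the nucleolus much faster? And does a small dynamic program also make the bargaining set tractable, as it does the core and the nucleolus?

For the first question, fix a graph $G$ and place two players at each vertex. A \emph{local game on $G$} is given by a table for each vertex and each edge. A table assigns a number to each subset of the two or four players located there, with $0$ for the empty set, and $\nu(S)$ is the sum of the entries selected by $S$. If $G$ has treewidth $w$, then~\cite{KT} yields the nucleolus in time $2^{O(w)}$ times a polynomial. Our main result is that this is nearly optimal on every graph, even against methods designed for that one graph. We model such methods as Boolean circuits, whose size includes their input and output bits.

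\begin{theorem}\label{th:converse}
Assume the non-uniform, almost-everywhere Exponential Time Hypothesis stated in Section~\ref{sec:lower}. There are constants $\delta,\kappa>0$ such that the following holds for every graph $G$ of treewidth $w\geq 2$. Suppose that a circuit of size $T$ computes the nucleolus of the local games on $G$ whose entries are integers of absolute value at most $|V(G)|$. Then
\[T\geq 2^{\delta w/\log^\kappa w},\]
and the minimum excess coalition problem of every local game on $G$ has an integral dynamic programming formulation of size $T^{O((\log\log T)^\kappa)}$. The same holds for the prenucleolus.
\end{theorem}

Suppose, for example, that some algorithm computes the nucleolus of local games in polynomial time on some class of graphs. Under the hypothesis, the algorithm of K\"onemann and Toth then runs on that class in time $L^{\mathrm{poly}(\log\log L)}$, where $L$ is the input length. The class need not be closed under any operation. For the prenucleolus, two players per vertex is the least number for which the theorem can hold. With one player per vertex the prenucleolus has a closed formula on all graphs~\cite{DP}.

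Integral dynamic programs give extended formulations~\cite{MRC}, and~\cite{KT} closes by asking about a more general family of extended formulations. For local games, formulations that depend only on the graph cannot do much better, and this needs no hypothesis. Let $G^{(2)}$ be the graph on the players $V(G)\times\{1,2\}$ in which two players are adjacent if they sit at the same vertex or at adjacent vertices. For a graph $H$, let $\COR(H)$ be the convex hull of the incidence vectors of the pairs $(S,E(H[S]))$, $S\subseteq V(H)$. Optimizing over $\COR(G^{(2)})$ is the minimum excess coalition problem for the local games with only pairwise terms.

\begin{theorem}\label{th:xc}
There are constants $\delta,\kappa>0$ such that, for every graph $G$ of treewidth $w\geq2$, every extended formulation of $\COR(G^{(2)})$ has at least $2^{\delta w/\log^\kappa w}$ inequalities.
\end{theorem}

The second question goes back to Greco, Malizia, Palopoli and Scarcello~\cite{GMPS}. They proved that membership in the bargaining set of a graph game is $\Pi_2^P$-complete, and asked whether bounded treewidth makes the bargaining set tractable. It does not, unless $\mathrm{P}=\mathrm{NP}$. In the next theorem, the margin $\mu(x)$ measures the strongest objection to $x$. It is defined in Section~\ref{sec:bargaining}, and $x$ is in the bargaining set exactly when $\mu(x)\leq0$.

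\begin{theorem}\label{th:bargaining}
Deciding whether an imputation $x$ lies in the bargaining set is
\begin{enumerate}[(a)]
\item coNP-complete for graph games on trees, with weights of either sign encoded in binary, and
\item coNP-complete for marginal contribution nets whose treewidth is at most some absolute constant, even when all numbers in the input are integers of absolute value $O(|N|)$.
\end{enumerate}
On the other hand, for marginal contribution nets of fixed treewidth, $\mu(x)$ can be approximated within $\epsilon W$ in time polynomial in the input length and $1/\epsilon$. Here $W$ is the largest absolute value of a rule value or an entry of $x$.
\end{theorem}

\subsection{The Nucleolus and the Bargaining Set}

A vector $x\in\R^N$ is \emph{efficient} if $x(N)=\nu(N)$. It is an \emph{imputation} if in addition $x_i\geq\nu(\{i\})$ for all $i$. The excess of $S$ is $x(S)-\nu(S)$. We work with its negative, the \emph{deficit}
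\[D_x(S):=\nu(S)-x(S).\]
Sort the deficits of all coalitions in non-increasing order. The \emph{nucleolus}~\cite{Sch} is the unique imputation that minimizes this list lexicographically. It is defined whenever an imputation exists. The \emph{prenucleolus} is the unique minimizer among all efficient vectors.

An \emph{objection} of $i$ against $j$ at an imputation $x$ is a pair $(S,y)$ with $i\in S$, $j\notin S$, $y(S)=\nu(S)$ and $y_k>x_k$ for all $k\in S$. A \emph{counter-objection} is a pair $(T,z)$ with $j\in T$, $i\notin T$, $z(T)=\nu(T)$, $z\geq y$ on $T\cap S$ and $z\geq x$ on $T\setminus S$. The \emph{bargaining set}~\cite{AM,DM} consists of the imputations at which every objection has a counter-objection. It contains the core and the nucleolus.

\subsection{Compactly Represented Games}

A \emph{marginal contribution net}~\cite{IS}, or MC-net, is a list of rules. A rule names a non-empty set of players that must be present, a possibly empty set of players that must be absent, and a rational value. The value of a coalition is the total value of the rules it satisfies. The \emph{agent graph} joins two players if they occur in a common rule, and the treewidth of the net is that of its agent graph. The \emph{graph games} of Deng and Papadimitriou~\cite{DP} are the special case in which $\nu(S)$ is the total weight of the edges inside $S$. A local game on $G$ is an MC-net whose agent graph is contained in $G^{(2)}$.

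Ieong and Shoham~\cite{IS} showed that the core of an MC-net of bounded treewidth is tractable. The same is true for the kernel of a graph game of bounded treewidth~\cite{GMPS}. On general graphs, recognizing the nucleolus of a graph game is $\Delta_2^P$-complete~\cite{GMPS2}. Hardness results of this kind let the reduction choose the graph, whereas in Theorem~\ref{th:converse} the graph is given to us.

The framework of~\cite{KT} grew out of Pashkovich's algorithm for weighted voting games~\cite{Pas}. Restricting the \emph{values} instead of the graph gives other tractable classes, such as matching games~\cite{KPT} and simple flow games with public arcs~\cite{LXF}. Theorem~\ref{th:converse} concerns restrictions on the graph only.

\subsection{Lower Bounds from Treewidth}\label{sec:lower}

We use the following form of the Exponential Time Hypothesis.
\begin{quote}
There is an $\epsilon>0$ such that, for all sufficiently large $m$, every circuit deciding $3$-SAT on $m$ variables has size at least $2^{\epsilon m}$.
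\end{quote}
By the Sparsification Lemma~\cite{IPZ} and the usual reduction, the same bound then holds, with a smaller $\epsilon$, for Independent Set on graphs with at most $m$ vertices and edges in total. We need the bound for all large $m$ because we make a claim about each single graph.

Marx~\cite{Marx} proved a nearly tight lower bound for constraint satisfaction on every recursively enumerable class of graphs of unbounded treewidth. His reduction needs large domains, which here would mean an unbounded number of players per vertex. For Boolean variables, Chandrasekaran, Srebro and Harsha~\cite{CSH} obtained lower bounds for inference from grid minors. With the grid theorem of Chuzhoy and Tan~\cite{CT}, that route gives an exponent of about $w^{1/9}$. Korhonen~\cite{Kor} proved unconditional bounds on every graph for dynamic programs computing independent sets. Aboulker, Fiorini, Huynh, Macchia and Seif~\cite{AFHMS} determined the extension complexity of $\COR(H)$ up to a polynomial on proper minor-closed classes.

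Our proof of Theorem~\ref{th:converse} has two parts. Section~\ref{sec:gadget} shows that the nucleolus of a local game can detect large independent sets in a minor of $G^{(2)}$. Section~\ref{sec:minor} shows that $G^{(2)}$ contains every graph of size $w/\mathrm{polylog}\,w$ as a minor. The second part assembles known theorems. Its idea, embedding an expander with congestion two, comes from the routing algorithms of Chuzhoy and Li~\cite{CL} and the work of Chekuri and Chuzhoy~\cite{CC}.

\section{Dynamic Programming}\label{sec:dp}

We recall the model of~\cite{KT,MRC}. A \emph{dynamic programming formulation} of the minimum excess coalition problem is a directed acyclic hypergraph together with two affine maps on its arc space. Each arc has one tail and a set of heads. A hyperpath starts at a source and takes one outgoing arc at each non-sink vertex that it reaches. The first map sends the hyperpaths onto the incidence vectors of the coalitions. The second map is the objective, and its maximum over the hyperpaths representing $S$ is $D_x(S)$. The \emph{size} is the number of arcs. The formulation is \emph{integral} if no two heads of an arc have a common descendant.

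The following lemma is standard. We include the construction because Section~\ref{sec:approx} uses it again.

\begin{lemma}\label{lem:dp}
The minimum excess coalition problem of an MC-net of treewidth $k$ has an integral dynamic programming formulation of size $O(2^k(k+1)|N|)$. For local games on a graph $G$ of treewidth $w$, the size is $O(4^w(w+1)|V(G)|)$.
\end{lemma}

\begin{proof}
Take a nice tree decomposition~\cite{Klo} of the agent graph with empty root and leaf bags and $O((k+1)|N|)$ nodes. Each player is forgotten at exactly one node. The players of a rule form a clique, so we can assign each rule to one node whose bag contains them.

Create a vertex $(\tau,X)$ for each node $\tau$ and each subset $X$ of its bag. For each way of choosing subsets of the children's bags that agree with $X$ on the common players, add an arc from $(\tau,X)$ to the corresponding vertices. This gives one arc at an introduce or join node and two at a forget node. The arc earns the values of the rules assigned to $\tau$ that $X$ satisfies. If $\tau$ forgets player $i$ and the child's subset contains $i$, the arc also earns $-x_i$ and adds $i$ to the coalition.

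Hyperpaths from the root correspond bijectively to coalitions, and each earns the deficit of its coalition. The two heads of an arc belong to disjoint subtrees, so the formulation is integral. For the last claim, note that $G^{(2)}$ has treewidth at most $2w+1$.
$\blacksquare$
\end{proof}

\section{Encoding Independent Sets in the Nucleolus}\label{sec:gadget}

We will not need to determine the whole nucleolus of the games we construct. It is enough to compare it with one candidate.

\begin{lemma}\label{lem:compare}
Let $x$ be the nucleolus or the prenucleolus, let $y\neq x$ be an imputation, and let $\cD=\{S: x(S)\neq y(S)\}$. Then
\[\max_{S\in\cD}D_x(S)\leq\max_{S\in\cD}D_y(S).\]
\end{lemma}

\begin{proof}
Let $\theta$ be the left-hand side, and suppose that it exceeds the right-hand side. Every value larger than $\theta$ occurs equally often among the deficits of $x$ and of $y$. The value $\theta$ occurs more often for $x$. So the sorted list of $y$ is lexicographically smaller, a contradiction.
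$\blacksquare$
\end{proof}

A \emph{model} of a graph $H$ in $G^{(2)}$ is a family of disjoint connected sets $C_v$, $v\in V(H)$, with an edge between $C_u$ and $C_v$ whenever $uv\in E(H)$. We call the model \emph{anchored at $a\in V(H)$} if two further conditions hold. First, every $C_v$ has at least two players. Second, some vertex of $G$ hosts two players $r,r'$ that lie outside the model and are adjacent to a player $\hat a\in C_a$.

Let $F=(U,E)$ be a graph with independence number $\alpha$. Form $F^+$ by adding three vertices $a,b,d$, joining $a$ to all other vertices, and joining $b$ to all of $U$.

\begin{lemma}\label{lem:gadget}
Given an integer $1\leq t\leq|U|$ and a model of $F^+$ in $G^{(2)}$ anchored at $a$, one can construct in polynomial time a local game on $G$ with integer entries of absolute value $O(|U|+|E|)$ and the following property. The game has an imputation, and if $x$ is its nucleolus or its prenucleolus, then
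\[x(C_d)=\begin{cases}-1,&\text{if }\alpha\geq t,\\ 0,&\text{if }\alpha<t.\end{cases}\]
\end{lemma}

The game is a weighted cut function plus one term on three players. That term creates a debt of one unit, which either $C_b$ or $C_d$ has to pay. The nucleolus charges whichever of the two is more expensive to move to the side of $C_a$.

\begin{proof}
\emph{A cut function on $F^+$.} Let $\Lambda=|U|+1$. For $\sigma\in\{0,1\}^{V(F^+)}$, let $s_v=1$ if $\sigma_v\neq\sigma_a$, and $s_v=0$ otherwise. Define
\[\psi_0(\sigma)=2(1-s_b)\sum_{u\in U}s_u-2\sum_{uv\in E}s_us_v+2\Lambda s_b+\bigl(2(\Lambda-t)+1\bigr)s_d .\]
Since $2s_us_v=s_u+s_v-[\sigma_u\neq\sigma_v]$, we can write
\[\psi_0(\sigma)=\sum_{uv\in E(F^+)}J_{uv}\,[\sigma_u\neq\sigma_v]\]
with integers $J_{uv}$ satisfying $J:=\sum|J_{uv}|=O(|U|+|E|)$.

The maximum of $\sum_{u\in U}s_u-\sum_{uv\in E}s_us_v$ is $\alpha$, because removing an end of a covered edge never decreases it. This gives three facts.
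\begin{enumerate}[(i)]
\item If $s_b=s_d=1$ and at most one $u\in U$ has $s_u=1$, then $\psi_0=\Psi:=2\Lambda+2(\Lambda-t)+1$.
\item The maximum of $\psi_0$ subject to $s_b=0$ is $\Psi_b:=2\alpha+2(\Lambda-t)+1$. It is attained with $s_d=1$.
\item The maximum of $\psi_0$ subject to $s_d=0$ is $\Psi_d:=2\Lambda$. It is attained with $s_b=1$.
\end{enumerate}
The numbers $\Psi_b$ and $\Psi_d$ are positive, smaller than $\Psi$, and of different parity. Write $\{b,d\}=\{e,f\}$ with $\Psi_e<\Psi_f$. Then $e=d$ if and only if $\alpha\geq t$. So it suffices to construct a game, without knowing $e$, in which $x(C_e)=-1$ and $x(C_f)=0$.

\smallskip\noindent\emph{The game.} Give weight $-(J+3)$ to the edges of a spanning tree of each $C_v$. For each $uv\in E(F^+)$, give weight $J_{uv}$ to one edge between $C_u$ and $C_v$. Let $\psi(S)$ be the total weight of the edges with exactly one end in $S$. Then $\psi$ is integral, is invariant under complementation, and does not depend on $r$ or $r'$. If $S$ splits some $C_v$, then $\psi(S)\leq-3$. Otherwise $S$ defines a vector $\sigma$, and $\psi(S)=\psi_0(\sigma)$.

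Let $k(S)\in\{0,1,2\}$ be the number of players among $r,r'$ that $S$ separates from $\hat a$. Put
\[\gamma(S)=\begin{cases}0,&\text{if }k(S)=2\text{ and }\hat a\in S,\\ k(S),&\text{otherwise,}\end{cases}\qquad\text{and}\qquad\nu=\psi+\gamma .\]
This is a local game on $G$ with entries of the stated size, and $\nu(\emptyset)=\nu(N)=0$.

\smallskip\noindent\emph{A candidate.} Choose $\hat e\in C_e$. Let $y_r=y_{r'}=1$ and $y_{\hat a}=y_{\hat e}=-1$, and let $y$ be zero elsewhere. The singletons $\{r\}$ and $\{r'\}$ have value $1$. Singletons inside the model have value at most $-3$, and all others have value $0$. Hence $y$ is an imputation.

For coalitions that separate $\hat a$ from $\hat e$, the values of $\gamma(S)-y(S)$ are
\[\begin{array}{c|ccc}
 &\ k(S)=0\ &\ k(S)=1\ &\ k(S)=2\ \\ \hline
\hat a\notin S,\ \hat e\in S\ &1&1&1\\
\hat a\in S,\ \hat e\notin S\ &-1&1&1
\end{array}\]
Moving $\hat e$ into or out of $S$ changes $y(S)$ by one and leaves $\gamma(S)$ unchanged. Therefore
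\begin{equation}\label{eq:all}
D_y(S)\leq\psi(S)+2\quad\text{for every }S.
\end{equation}
Call $S$ \emph{high} if $\psi(S)>\Psi_e$. A high coalition splits no $C_v$ and has $s_e=1$, so it separates $\hat a$ from $\hat e$. Thus
\begin{equation}\label{eq:high}
D_y(S)\leq\psi(S)+1\quad\text{for high }S,\text{ with equality if }k(S)\geq1.
\end{equation}

\smallskip\noindent\emph{The vector $z=x-y$ vanishes on all high coalitions.} Suppose not. The family $\cD=\{S:z(S)\neq0\}$ is closed under complementation, since $z(N)=0$. Choose $S\in\cD$ with $\psi(S)$ maximum and $\hat a\notin S$. Then $S$ is high. Every $T\in\cD$ satisfies $D_y(T)\leq\psi(S)+1$. This follows from (\ref{eq:high}) if $\psi(T)=\psi(S)$, and from (\ref{eq:all}) if $\psi(T)\leq\psi(S)-1$.

Let $R=S\setminus\{r,r'\}$. Since
\[z(R)=z(R\cup\{r\})+z(R\cup\{r'\})-z(R\cup\{r,r'\})\]
and $S$ is one of these four coalitions, $z$ is non-zero on one of the three on the right. Passing to its complement if necessary, we obtain a coalition $T$ with $z(T)<0$, $\psi(T)=\psi(S)$ and $k(T)\geq1$. By (\ref{eq:high}),
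\[D_x(T)=D_y(T)-z(T)>\psi(S)+1,\]
which contradicts Lemma~\ref{lem:compare}.

\smallskip\noindent\emph{The payoffs of $C_e$ and $C_f$.} By (i), the coalitions $C_b\cup C_d$ and $C_b\cup C_d\cup C_u$ are high for all $u\in U$. Hence $z(C_e)+z(C_f)=0$, and $z(C_u)=0$ for all $u\in U$. By (ii) or (iii), the value $\Psi_f$ is attained by the union of $C_e$ with some of the sets $C_u$, $u\in U$. This coalition is high, so $z(C_e)=0$. Therefore $x(C_e)=y(C_e)=-1$ and $x(C_f)=y(C_f)=0$.
$\blacksquare$
\end{proof}

\section{Graphs of Large Treewidth}\label{sec:minor}

\subsection{Finding the Model}

We use three published results. Disjoint paths always means vertex-disjoint paths. A multigraph on $h$ vertices has \emph{expansion} $\beta$ if every set $Y$ of at most $h/2$ vertices has at least $\beta|Y|$ edges leaving it. Each randomized algorithm below succeeds with probability at least $1/2$.

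\begin{theorem}[Chekuri and Chuzhoy~\cite{CC}]\label{th:pos}
There are constants $c_1,c_2$ and a randomized polynomial-time algorithm with the following property. Given a graph $G$ of treewidth $w$ and integers $h,\ell>2$ with $w/\log^{c_1}w>c_2h\ell^{48}$, it finds disjoint vertex sets $S_1,\dots,S_\ell$ and, in each $S_i$, disjoint subsets $A_i,B_i$ of size $h$, such that
\begin{enumerate}[1)]
\item any two subsets of $A_i$ of the same size $k$ are joined by $k$ disjoint paths in $G[S_i]$,
\item $A_i$ and $B_i$ are joined by $h$ disjoint paths in $G[S_i]$, and
\item for $i<\ell$ there are $h$ paths from $B_i$ to $A_{i+1}$, where all $h(\ell-1)$ paths are disjoint and have no inner vertex in $S_1\cup\dots\cup S_\ell$.
\end{enumerate}
The paths in 3) are part of the output.
\end{theorem}

\begin{theorem}[Khandekar, Rao and Vazirani~\cite{KRV}]\label{th:krv}
Let $h$ be even. There is a randomized polynomial-time strategy that, in each of $O(\log^2h)$ rounds, proposes a bisection of $\{1,\dots,h\}$ and receives an arbitrary perfect matching across it, such that the union of the matchings has expansion $1/2$.
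\end{theorem}

\begin{theorem}[Chuzhoy and Nimavat~\cite{CN}]\label{th:cn}
There is a constant $c_3$ such that every graph with $h$ vertices, maximum degree at most $\Delta$ and expansion $\beta\in(0,1)$ contains a model of every graph with at most $\frac{h}{c_3\log h}(\beta/\Delta)^{c_3}$ vertices and edges. A randomized algorithm finds the model in time $\mathrm{poly}(h)\cdot(\Delta/\beta)^{O(\log(\Delta/\beta))}$.
\end{theorem}

\begin{lemma}\label{lem:minor}
There are constants $\kappa_0,w_0$ with the following property. Let $G$ have treewidth $w\geq w_0$, let $H$ have at most $w/\log^{\kappa_0}w$ vertices and edges in total, and let $a\in V(H)$. Then $G^{(2)}$ contains a model of $H$ anchored at $a$. Given $G$, $w$, $H$ and $a$, such a model can be found in expected polynomial time.
\end{lemma}

\begin{proof}
Choose $\ell=\Theta(\log^2w)$ so that $\ell-1$ rounds suffice in Theorem~\ref{th:krv} for all even $h\leq w$. Let $h$ be the largest even number allowed by Theorem~\ref{th:pos}, so that $h\geq w/\log^{O(1)}w$. Concatenating the paths in 2) and 3) gives disjoint paths $P_1,\dots,P_h$ from $A_1$ to $A_\ell$. Each of them meets every $A_i$ exactly once, and meets $S_\ell$ only in its last vertex.

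Run the strategy of Theorem~\ref{th:krv}. The bisection $(Y,Z)$ proposed in round $i<\ell$ splits $A_i$ into two halves. By 1), these are joined by $h/2$ disjoint paths in $G[S_i]$, which we call \emph{links} and find by a flow computation. We answer with the matching defined by the ends of the links. Let $X$ be the union of the matchings, with parallel edges merged. It has maximum degree at most $\ell$ and expansion $1/(2\ell)$.

For $j\in\{1,\dots,h\}$, let $K_j$ consist of
\begin{itemize}
\item the first player at each vertex of $P_j$ except the last, and
\item the second player at each vertex of each link whose $Y$-end lies on $P_j$.
\end{itemize}
Links of one round are disjoint, and links of different rounds lie in different sets $S_i$. So the sets $K_j$ are disjoint. The two players at a vertex are adjacent. Hence each $K_j$ is connected, and the $Z$-end of each link supplies the corresponding edge of $X$. Thus the sets $K_j$ form a model of $X$ in $G^{(2)}$.

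For large enough $\kappa_0$, Theorem~\ref{th:cn} finds a model of $H$ in $X$ in polynomial time. Replacing each vertex $j$ by $K_j$ gives a model of $H$ in $G^{(2)}$. Every $K_j$ has at least two players. If $K_j\subseteq C_a$, then the two players at the last vertex of $P_j$ are unused and adjacent to a player of $C_a$. So the model is anchored at $a$. An anchored model can be verified in polynomial time, and we repeat the construction until it succeeds.
$\blacksquare$
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[of Theorem~\ref{th:converse}]
Let $n=|V(G)|$. Then $T\geq n$, since input bits count towards the size. By adjusting constants we may assume that $w$ is large. Let $\kappa=\kappa_0+1$ and $m=\lfloor w/\log^\kappa w\rfloor$.

Consider an instance $(F,t)$ of Independent Set in which $F$ has at most $m$ vertices and edges in total. Then $F^+$ has at most $3m+5$ vertices and edges, so Lemma~\ref{lem:minor} gives a model of $F^+$ anchored at $a$. Lemma~\ref{lem:gadget} turns it into a local game on $G$ with entries of absolute value $O(m)$, and hence at most $n$. We run the circuit on this game and add the payoffs in $C_d$. The result decides the instance.

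There are at most $2^{\mathrm{poly}(n)}$ instances $(F,t)$. By a union bound, some list of $\mathrm{poly}(n)$ random strings contains, for every instance, a string on which the algorithm of Lemma~\ref{lem:minor} succeeds in polynomial time. We hard-wire this list, together with $G$ and $w$. This gives a circuit of size $T^{O(1)}$ for Independent Set on graphs with at most $m$ vertices and edges. By the hypothesis, $T^{O(1)}\geq2^{\epsilon m}$, which is the first claim.

It follows that $w=O(\log T\,(\log\log T)^\kappa)$. The formulation in Lemma~\ref{lem:dp} therefore has size $O(4^w(w+1)n)\leq T^{O((\log\log T)^\kappa)}$.
$\blacksquare$
\end{proof}

\begin{proof}[of Theorem~\ref{th:xc}]
We may again assume that $w$ is large. G\"o\"os, Jain and Watson~\cite{GJW} constructed $m$-vertex graphs $F$ of bounded degree whose independent set polytopes need extended formulations of size $2^{\Omega(m/\log m)}$. By Lemma~\ref{lem:minor}, $G^{(2)}$ contains a model of such an $F$ with $m=\Omega(w/\log^{\kappa_0}w)$.

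Write $\xi_i$ and $\xi_{ij}$ for the coordinates of $\COR(G^{(2)})$. The inequalities $\xi_i+\xi_j-2\xi_{ij}\geq0$ and $\xi_{ij}\geq0$ are valid. Make the first tight on all edges inside each $C_v$. For each $uv\in E(F)$, make the second tight on one edge between $C_u$ and $C_v$. The vertices of the resulting face are the coalitions that split no $C_v$ and select an independent set of $F$. So the face projects onto the independent set polytope of $F$. Passing to faces and projections does not increase the size of an extended formulation, and the theorem follows with $\kappa=\kappa_0+1$.
$\blacksquare$
\end{proof}

\section{The Bargaining Set}\label{sec:bargaining}

Fix an imputation $x$. A \emph{proposal} of $i$ against $j$ is a coalition $S$ with $i\in S$ and $j\notin S$, together with a vector $p\in\R^N_{\geq0}$ that is zero outside $S$. We think of $p_k$ as the raise offered to player $k$. The \emph{margin} of the proposal is
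\[\min\Bigl\{D_x(S)-p(S),\ \min_{T:\,j\in T,\ i\notin T}\bigl(p(T)-D_x(T)\bigr)\Bigr\}.\]
Let $\mu(x)$ be the largest margin of any proposal.

\begin{lemma}\label{lem:margin}
The imputation $x$ is in the bargaining set if and only if $\mu(x)\leq0$. If $x_j=\nu(\{j\})$, then no proposal against $j$ has positive margin. For MC-nets of fixed treewidth, membership in the bargaining set is in coNP.
\end{lemma}

\begin{proof}
Given an objection $(S,y)$, let $p=y-x$ on $S$ and $p=0$ elsewhere. A coalition $T$ with $j\in T$ and $i\notin T$ supports a counter-objection exactly when $D_x(T)\geq p(T)$. If none does, then scaling $p$ down slightly gives a proposal with positive margin. Conversely, given such a proposal, divide the positive amount $D_x(S)-p(S)$ equally among $S$ and add it to $x+p$. This gives an objection with no counter-objection. The second claim follows by taking $T=\{j\}$.

For fixed $i$, $j$ and $S$, maximizing the margin is a linear program with coefficients in $\{0,\pm1\}$ and right-hand sides of polynomial length. So it has an optimal solution $p$ of polynomial length. The margin of this proposal can be evaluated by the dynamic program of Lemma~\ref{lem:dp}, with the memberships of $i$ and $j$ fixed.
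$\blacksquare$
\end{proof}

In both reductions below, all singletons have value $0$ and $x$ pays all of $\nu(N)$ to one player $j$. By Lemma~\ref{lem:margin}, only proposals against $j$ matter.

\subsection{Graph Games on Trees}

\begin{proof}[of Theorem~\ref{th:bargaining}(a)]
We reduce from Subset Sum, with positive items $a_1,\dots,a_m$ and target $t>0$. Discard the items larger than $t$, multiply all numbers by $3$, and append three items of size $t+3$. None of this changes the answer. With $A=\sum_h a_h$, we now have
\begin{equation}\label{eq:large}
A-\max_h a_h\geq2(t+1).
\end{equation}
Let $B=2A-3t+1$, which is positive. The tree consists of a centre $j$ and the following branches.
\begin{itemize}
\item For each item $h$, a path $j,k_h,u_h,u'_h$ with edge weights $a_h,-a_h,a_h$. Let $Z_h=\{k_h,u_h,u'_h\}$.
\item A path $j,i,i'$ with edge weights $0,B$. Let $Z_0=\{i,i'\}$.
\item A path $j,o,o'$ with edge weights $0$ and $t+1-A-B<0$.
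\end{itemize}
Then $\nu(N)=t+1$. Let $x_j=t+1$, and let $x$ be zero elsewhere. We show that $\mu(x)>0$ if and only if some set $O$ of items has $a(O)=t$.

Suppose that $a(O)=t$. Let $S$ contain $i$, $i'$, all $u_h$ and $u'_h$, and those $k_h$ with $h\notin O$. For $h\notin O$ offer the raise $a_h$ to each of $k_h$ and $u_h$, and offer no other raises. Then
\[D_x(S)-p(S)=(B+t)-2(A-t)=1.\]
Let $j\in T$ and $i\notin T$. Branch $h$ contributes at most $a_h$ to $\nu(T)-p(T)$ if $h\in O$, and at most $0$ otherwise. The last two branches contribute at most $0$. So $D_x(T)-p(T)\leq t-(t+1)=-1$, and this proposal of $i$ against $j$ has margin $1$.

Conversely, let $(S,p)$ be a proposal of some player $q$ against $j$ with positive margin. For $h=0,\dots,m$ define
\[c_h=p(Z_h)-\nu(S\cap Z_h)\qquad\text{and}\qquad \rho_h=\max_{Y\subseteq Z_h\setminus\{q\}}\bigl(\nu(Y\cup\{j\})-p(Y)\bigr)\geq0.\]
Since $p(S)<\nu(S)$ and the last branch has no positive weight, $\sum_hc_h<0$. Taking $T$ to be $j$ together with the maximizers gives $\sum_h\rho_h<t+1$. Hence
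\begin{equation}\label{eq:sum}
\sum_{h=0}^m(c_h+2\rho_h)<2(t+1).
\end{equation}
Let $O$ be the set of items $h$ with $S\cap Z_h=\{u_h,u'_h\}$. Then $\nu(S\cap Z_h)=a_h$ for $h\in O$, and $\nu(S\cap Z_h)\leq0$ for all other items. For an item $h$ with $q\notin Z_h$, the two choices $Y=\{k_h\}$ and $Y=\{u_h,u'_h\}$ show that $2\rho_h\geq2a_h-p(Z_h)$. So
\begin{equation}\label{eq:item}
c_h+2\rho_h\geq\begin{cases}a_h,&\text{if }h\in O,\\ 2a_h,&\text{if }h\notin O.\end{cases}
\end{equation}

Suppose that $q\notin Z_0$. The choice $Y=Z_0$ gives $c_0+\rho_0\geq0$. If $q\in Z_h$ for an item $h$, then one of the two choices above is still available and gives $c_h+\rho_h\geq0$. By (\ref{eq:item}), the left-hand side of (\ref{eq:sum}) is then at least $A-\max_ha_h$. This contradicts (\ref{eq:large}).

So $q\in Z_0$, and (\ref{eq:item}) holds for all items. Since $c_0\geq-B$, inequality (\ref{eq:sum}) gives $-B+2A-a(O)<2(t+1)$, that is, $a(O)>t-3$. For $h\in O$ the player $k_h$ receives no raise, so $\rho_h\geq a_h$. Thus $a(O)<t+1$. Both $a(O)$ and $t$ are multiples of $3$, so $a(O)=t$.
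$\blacksquare$
\end{proof}

\subsection{Small Numbers}

The previous reduction needs large weights. When the weights are small, one might hope to enumerate the raises by dynamic programming. This fails because a successful objection may need raises of exponential precision. We first show this for a covering problem.

A \emph{covering system} has a set $Z$ of variables, distinct rows $p(R_h)\geq b_h$ with $R_h\subseteq Z$ and $b_h\in\{1,2\}$, a list of \emph{conflicting} pairs of variables, and a budget $B$. It is \emph{solvable} if some $p\in\R^Z_{\geq0}$ satisfies all rows, has $p(Z)<B$, and is zero on at least one variable of each conflicting pair. A \emph{decomposition} of the system is a tree decomposition on $Z$ in which each row and each conflicting pair lies in a bag.

\begin{lemma}\label{lem:cover}
Solvability is NP-hard, even if $2B$ is an integer, $1\leq B\leq|Z|$, two of the rows are disjoint, and a decomposition with maximum degree $3$ and bags of size at most $26$ is given.
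\end{lemma}

\begin{proof}
Take a Subset Sum instance with items $0\leq a_1,\dots,a_m<2^L$, total $A$ and target $2\leq t\leq A-2$. By adding zeros we may assume that $m$ is a power of two. Let $M=m2^L$.

We build a circuit in which each gate outputs the average of its two inputs. The inputs of the circuit are the constants $0$ and $1$ and the literals $z_h$ and $\bar z_h=1-z_h$. A \emph{chain} starts from $0$ and reads the bits of $a_h$ from least to most significant. It averages the current value with $z_h$ if the bit is $1$, and with $0$ otherwise. After $L$ gates its value is $a_hz_h/2^L$. A complete binary tree of gates over the $m$ chains computes $\sum_ha_hz_h/M$. One more chain, with the constant $1$ in place of a literal, computes $1-(t-1)/M$. A last gate $g^+$ averages these two numbers. Its value exceeds $1/2$ exactly when $\sum_ha_hz_h\geq t$.

Build a second circuit of the same shape with $\bar z_h$ in place of $z_h$ and $A-t$ in place of $t$. The value of its last gate $g^-$ exceeds $1/2$ exactly when $\sum_ha_hz_h\leq t$. So the Subset Sum instance has a solution if and only if both values can exceed $1/2$ for the same $z\in\{0,1\}^m$.

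The covering system has one special variable $e$, and all other variables come in pairs. There is a conflicting pair $(z_h,\bar z_h)$ for each item, and there are two non-conflicting pairs $(g,\bar g)$ and $(g',\bar g')$ for each gate $g$. Each pair $(v,\bar v)$ has the row $p_v+p_{\bar v}\geq1$. A gate $g$ with inputs $f_1,f_2$ has the rows
\begin{equation}\label{eq:gate}
p_{\bar g}+p_{\bar g'}+p_{f_1}+p_{f_2}\geq2\qquad\text{and}\qquad p_{\bar g}+p_{g'}\geq1.
\end{equation}
Constant inputs are moved to the right-hand side. At most one input of a gate is the constant $1$, so the right-hand side stays in $\{1,2\}$. Finally we add the rows $p_e+p_{g^+}\geq1$ and $p_e+p_{g^-}\geq1$. The budget is the number of pairs plus $1/2$.

Given a solution $z$ of Subset Sum, give each literal its truth value. Give $g$ and $g'$ the value of the gate $g$, and give $\bar g$ and $\bar g'$ one minus that value. Put $p_e=1-\min\{p_{g^+},p_{g^-}\}<1/2$. This solves the system.

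Conversely, let $p$ solve the system. Let $\sigma_v=p_v+p_{\bar v}-1\geq0$ be the slack of a pair, and let $\sigma$ be the total slack. The budget gives $p_e+\sigma<1/2$. Set $z_h=1$ if $p_{\bar z_h}=0$, and $z_h=0$ otherwise. Each literal variable is at most its truth value plus the slack of its pair. Adding the two rows in (\ref{eq:gate}) gives
\[p_g\leq\tfrac12(p_{f_1}+p_{f_2})+\sigma_g+\tfrac12\sigma_{g'}.\]
Order the gates topologically. By induction, $p_g$ exceeds the value of $g$ on input $z$ by at most the total slack of the literal pairs and of the gates up to $g$. So the values of $g^+$ and $g^-$ are both at least $1-p_e-\sigma>1/2$, and $z$ solves Subset Sum.

The gates of the two circuits form two copies of one rooted tree in which each node has at most two children. For each node of this tree, take a bag with the variables of the two gates there and of the gates at its children. Add $z_h$ and $\bar z_h$ along the $h$-th chain, and add $e$ at the root. This is a decomposition with bags of size at most $26$.
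$\blacksquare$
\end{proof}

\begin{proof}[of Theorem~\ref{th:bargaining}(b)]
Take a system as in Lemma~\ref{lem:cover}. Assign each row to a bag containing it, and number the rows $R_1,\dots,R_\ell$ in a depth-first preorder of their bags. The players are the variables in $Z$, five players $j,i,i',o,o'$, and \emph{switches} $s_1,\dots,s_\ell$. The rules are as follows, where the condition on $s_{\ell+1}$ is omitted.
\[\begin{array}{l|l|c|l}
\text{present}&\ \text{absent}\ &\text{value}&\\ \hline
i,i'&&B&\\
i,v,\bar v&\ j&-B&\ \text{for each conflicting pair }(v,\bar v)\\
i,s_h&\ j&-B&\ \text{for }1\leq h\leq\ell\\
j,s_h\text{ and all of }R_h\ &\ s_{h+1}&b_h+1&\ \text{for }1\leq h\leq\ell\\
j,s_{h+1}&\ s_h&-3&\ \text{for }1\leq h<\ell\\
o,o'&&\ -B-b_\ell\ &
\end{array}\]
All singletons have value $0$, and $\nu(N)=1$. Let $x_j=1$, and let $x$ be zero elsewhere. After doubling, all numbers are integers of absolute value $O(|N|)$.

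To bound the treewidth, add $j,i,i',o,o'$ to every bag. Add $s_1$ to the bag of $R_1$, and for $h>1$ add $s_h$ to the bags on the tree path from the bag of $R_{h-1}$ to the bag of $R_h$. Now every rule lies in a bag. Because of the preorder, each tree edge is on at most two of these paths. The tree has degree at most $3$, and each original bag contains $O(1)$ rows. So each bag receives $O(1)$ switches.

The switches allow a counter-objection to collect the reward of only one row. Let $j\in T$ and $i\notin T$, and consider the maximal runs of consecutive switches in $T$. Each run earns at most $3$ at its end, and each run that does not begin with $s_1$ loses $3$ at its start. Hence either $\nu(T)\leq0$, or $\nu(T)\leq b_h+1$ for some $h$ with $R_h\subseteq T$. The coalition $T_h=\{j,s_1,\dots,s_h\}\cup R_h$ has deficit exactly $b_h$.

Suppose that $p$ solves the system. After scaling $p$ up slightly, all rows are strict and still $p(Z)<B$. Let $S$ consist of $i$, $i'$ and the support of $p$. Then $D_x(S)=B>p(S)$. By the previous paragraph, $p(T)>D_x(T)$ whenever $j\in T$ and $i\notin T$. So $\mu(x)>0$.

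Conversely, let $(S,p)$ be a proposal of $q$ against $j$ with positive margin. Then $\nu(S)>p(S)\geq0$ and $j\notin S$. So $S$ contains $i$ and $i'$, contains no switch and no conflicting pair, and has $p(S)<B$. If $q\notin R_h$, then $q\notin T_h$, and therefore $p(R_h)=p(T_h)>b_h$. Thus, if $q\notin Z$, the restriction of $p$ to $Z$ solves the system.

It remains to exclude $q\in Z$. In that case the coalition $T=\{j,i,i'\}$ avoids $q$ and has deficit $B-1$. So $p_i+p_{i'}>B-1$, and hence $p(Z)<1$. But one of the two disjoint rows avoids $q$, which forces $p(Z)>1$. This is a contradiction.
$\blacksquare$
\end{proof}

\subsection{Approximating the Margin}\label{sec:approx}

At polynomial precision, dynamic programming does work.

\begin{proof}[of the last claim of Theorem~\ref{th:bargaining}]
Let the net have $n$ players and $m$ rules, and assume that $W>0$. Measure all amounts in units of $\epsilon W/(2(n+m))$. Round the rule values and the entries of $x$ to integers. This changes every deficit, and hence every margin, by at most $n+m$ units. The rounded deficits are bounded in absolute value by an integer $M=\mathrm{poly}(n,m,1/\epsilon)$.

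A proposal with $p=0$ has margin at least $-M$, so an optimal proposal has $p(S)\leq2M$. Rounding $p$ down loses at most $n$ units. It therefore suffices to find, for each pair $i,j$, the best proposal with $p\in\{0,\dots,2M\}^N$.

Process the tree decomposition of Lemma~\ref{lem:dp} from the leaves upwards. Choose whether a player belongs to $S$ when it is introduced, and choose its raise when it is forgotten. The \emph{state} of a partial choice at a node consists of three things:
\begin{itemize}
\item the intersection of $S$ with the bag,
\item the part of $D_x(S)-p(S)$ earned in the subtree, and
\item for each subset $X$ of the bag, the largest part of $D_x(T)-p(T)$ that can be earned in the subtree by a coalition $T$ that meets the bag in $X$, contains $j$ and avoids $i$. This entry is $-\infty$ if there is no such $T$.
\end{itemize}
For fixed treewidth, a state has a constant number of entries, each with polynomially many possible values. The state at a node is determined by the states of its children and the choice made at the node. At a join node, the children must agree on the first item. So all reachable states can be listed in polynomial time. The state at the root determines the margin, and we return the largest margin found. The total error is at most $2(n+m)$ units, which is $\epsilon W$.
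$\blacksquare$
\end{proof}

\section{Conclusion and Future Work}

For games with two players per vertex, and under our form of the Exponential Time Hypothesis, the dynamic programming framework computes the nucleolus nearly optimally on every graph. The bargaining set behaves differently. Deciding membership stays coNP-complete when the minimum excess coalition problem has a dynamic program of linear size.

Theorem~\ref{th:converse} falls short of an exact converse by a polylogarithmic factor in the exponent. We do not know whether a polynomial-time algorithm for the nucleolus of local games forces treewidth $O(\log|V(G)|)$. We also do not know whether Theorem~\ref{th:xc}, or Theorem~\ref{th:converse} for the nucleolus, holds with one player per vertex. For the nucleolus, a proof would have to exploit individual rationality, since the prenucleolus is easy in that case. Finally, Theorem~\ref{th:bargaining} leaves open the bargaining set of graph games on trees with weights encoded in unary.

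\end{document}
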